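# REPRESENTING ALGEBRAIC CONSTRAINTS BY GEOMETRIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

## Abstract

A constraint can be imposed exactly in a geometric program when it is the projection of finitely many posynomial inequalities. Convexity in the logarithms of the variables is necessary for this. A second necessary condition is found here. A monomial inequality tangent to an analytic piece of the boundary must remain valid on the whole analytic continuation of that piece in the positive orthant.

For a connected semialgebraic analytic hypersurface this condition is also sufficient, on every compact part which avoids an explicit nowhere dense set. Constraints with at most two terms and integer exponents are then enough. The same construction represents exactly every compact logarithmically convex body whose boundary is semialgebraic, analytic, and positively curved in logarithmic coordinates. Small Euclidean balls are examples. The function $x^2-x+1$ is the value of a geometric program on $[2/3,3/2]$ but not on $[2,3]$, although it is logarithmically convex on both intervals. No bound on the size of the programs is obtained.

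## 1. Introduction

Duffin [1] derived the duality theory of geometric programming by condensing posynomials to monomials. Here condensation is applied to a prior question: which problems are geometric programs?

Many constraints take posynomial form once auxiliary variables are introduced, and such devices are collected in [2], [3], [4]. Every constraint so obtained is convex in the logarithms of the variables. Conversely, functions with this convexity can be approximated on compact sets [3], [5]. For exact representation only special sufficient conditions seem to be known, for instance that some power of a polynomial has positive coefficients [6].

The closest general results concern other kinds of programs. Helton and Nie [7] obtained semidefinite representations from positive curvature of the boundary. Scheiderer obtained second-order cone representations of all closed convex semialgebraic plane sets [8], and of compact convex semialgebraic bodies with analytic, positively curved boundary [9]. For geometric programs the answer is of a different kind, because it depends on points far from the set being represented.

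Theorem 1 shows that tangent monomial inequalities persist under analytic continuation of the boundary. It holds for arbitrary real exponents. Theorem 2 goes in the other direction. Suppose each monomial in a compact family has a unique nondegenerate maximum on a closed semialgebraic analytic manifold, and decays at infinity there. Then one geometric program gives all these maxima exactly. The representation of smooth bodies follows as Theorem 3.

The two directions are combined in Theorem 4. It gives a necessary and sufficient condition, in every dimension, for a connected semialgebraic analytic hypersurface to be representable away from a nowhere dense set. Theorem 5 treats functions, and signomials in particular. The exceptional points and unbounded pieces of boundary are not settled in general.

The expressions manipulated in Section 4 are those of Cathelineau's infinitesimal dilogarithm [10], and Lemma 5 is a local form of his exact sequence. The separation argument in Section 5 follows the use of order units in real algebra [11]. The results needed from real geometry are stated where they are used.

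## 2. Definition of geometric sets.

Let $\mathbf R^m_+$ denote the vectors with strictly positive components, where $m\ge2$. Logarithms are taken componentwise, and $x^\nu=x_1^{\nu_1}\cdots x_m^{\nu_m}$. A posynomial is a finite sum of such products with positive coefficients and real exponents.

**Program A.** For given $x\in\mathbf R^m_+$, find the infimum of a posynomial $g_0(x,t)$ over positive vectors $t$ satisfying the posynomial constraints

$$g_1(x,t)\le1,\ \dots,\ g_p(x,t)\le1. \tag{1}$$

A positive function is said to be *represented* on a set if it agrees there with the infimum of some program A. A set $K$ is termed *geometric* if it consists of those $x$ for which some system (1) has a solution $t$. It is termed *elementary* if the system can be chosen with integer exponents and at most two terms in each constraint. Both classes are closed under finite intersection, and $\log K$ is always convex.

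Condensation rests on the following form of the inequality of the means [1, Lemma 1]. If $u_i>0$, $\epsilon_i>0$ and $\sum u_i\le 1=\sum\epsilon_i$, then

$$\sum\epsilon_i\log(u_i/\epsilon_i)\le0, \tag{2}$$

with equality only when $u=\epsilon$.

Let $Y$ be a connected real analytic hypersurface in $\mathbf R^m_+$, not necessarily closed. Its *tangent planes*, *normals* and *curvature form* (second fundamental form) always mean those of $\log Y$. Thus a side of the tangent plane at $w$ is given by a monomial inequality $x^\nu\le w^\nu$.

A *continuation* of $Y$ is an analytic map of a connected analytic manifold into $\mathbf R^m_+$ which carries some nonempty open set diffeomorphically onto an open subset of $Y$. The union of the images of all continuations is denoted by $\hat Y$.

A manifold or map is termed *Nash* if it is both analytic and semialgebraic.

## 3. Continuation of a boundary.

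A geometric set need not be closed, and its constraints need not admit multipliers. The first lemma removes both difficulties by reductions of the kind used in [1], [2].

**Lemma 1.** *Let $K$ be a nonempty geometric set. Then the closure of $\log K$ is the image, under an affine map $z(\zeta)$, of a set*

$$\{\zeta\in\Lambda:\ g_k(\zeta)\le1\text{ for all }k\}.$$

*Here $\Lambda$ is an affine space, $g_k=\sum_{i\in J_k}u_i$, each $\log u_i$ is affine, and some point satisfies all the constraints strictly.*

**Proof.** Put $\zeta=(\log x,\log t)$ and $z=\log x$. Let $\Lambda$ be the affine hull of the convex feasible set. A constraint function equal to 1 throughout that set equals 1 on $\Lambda$, and it is dropped. Each other constraint is strict somewhere. By averaging, they are all strict at one point.

Suppose that along some direction of $\Lambda$ the vector $z$ is constant, no term increases, and some term decreases. Delete the decreasing terms. The strictly feasible points of the new system are dense in its feasible set. Each of them becomes feasible for the old system when moved far enough in that direction. So the closure of the image is unchanged.

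After finitely many deletions, every direction which fixes $z$ and increases no term fixes all terms. Factor these directions out of $\Lambda$. A feasible sequence with $z$ bounded is now bounded, for otherwise it would have a limiting direction of the kind just removed. Hence the image is closed. Q.E.D.

**Lemma 2.** *Let $M$ be a connected analytic manifold. Let $Z\subset M\times\mathbf R^n$ be the zero set of finitely many analytic functions, and suppose the projection $\pi:Z\to M$ is proper. Let $\Omega$ be the set of points whose fibre has odd Euler characteristic. If $\Omega$ is dense in some nonempty open set, then $\Omega$ is dense in $M$ and $\pi$ is onto.*

**Proof.** Two known facts are used. First, the link of every point of a real analytic set has even Euler characteristic (Sullivan [12]). Second, bounded subanalytic sets can be triangulated, and their projections are trivial over each member of a finite subanalytic partition [13].

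Consider the part of $Z$ over a line segment in a coordinate ball. The projection is locally a product except over finitely many points. Take two other points $a,b$, and let $T$ be $\pi^{-1}[a,b]$ with a cone attached along $\pi^{-1}(a)\cup\pi^{-1}(b)$. By Sullivan's theorem, every point of $T$ other than the vertex of the cone has a link of even characteristic.

In any finite simplicial complex,

$$\sum_\sigma(-1)^{\dim\sigma}\,\chi(\text{link of an interior point of }\sigma)=0. \tag{1}$$

Indeed, the sum obeys inclusion and exclusion for subcomplexes, and it vanishes for a closed simplex. So the link of the vertex has even characteristic too. Thus the characteristics of the fibres over $a$ and $b$ have the same parity.

The set $\Omega$ is locally subanalytic. If it is somewhere dense in a coordinate ball, it therefore contains an open subset of the ball. Segments drawn from that subset show that it is dense in the ball. By connectedness it is dense in $M$. Finally, the image of $\pi$ is closed and contains $\Omega$. Q.E.D.

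**Theorem 1.** *Let $Y$ be a connected analytic hypersurface, and let an open subset $O$ of $Y$ lie on the boundary of a geometric set $K$. Then for each $w\in O$ the sets $K$ and $\hat Y$ lie on the same closed side of the tangent plane at $w$.*

**Proof.** If $\log K$ lies in a hyperplane, then so does $\log\hat Y$ by analyticity, and that hyperplane is the tangent plane. Otherwise $\log K$ has interior points. A supporting plane at $\log w$ must be tangent to $Y$, so the outer unit normal $\nu(w)$ is unique and continuous on $O$.

Use the system of Lemma 1. For each $w\in O$ choose a feasible point with $z=\log w$. It maximizes $\nu(w)\cdot z$. Strict feasibility gives Kuhn–Tucker multipliers $\lambda_k$. Let $I(w)$ be the set of $k$ with $\lambda_k>0$, and let $\epsilon_i$ be the values of the terms at the chosen point. Then $\sum_{J_k}\epsilon_i=1$ for $k\in I(w)$, and on all of $\Lambda$

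$$\nu(w)\cdot(z-\log w)=\sum_{k\in I(w)}\lambda_k\sum_{i\in J_k}\epsilon_i\log(u_i/\epsilon_i). \tag{2}$$

This holds because both sides are affine and have the same value and differential at the chosen point.

Let $O_I$ be the set of $w$ with $I(w)=I$. Fix an $I$ for which $O_I$ is somewhere dense. Let $Z_I$ be the set of vectors

$$\big(z,\ (\log u_i)_{i\in J_k,\,k\in I}\big)$$

arising from points of $\Lambda$ at which $g_k=1$ for all $k\in I$. No other constraint is imposed. Thus $Z_I$ is an analytic subset of an affine space.

Apply (2) with any $w\in O_I$. Since $u_i\le1$ on $Z_I$, a bound on $z$ bounds every $\log u_i$. So the projection of $Z_I$ to $z$ is proper. By inequality (2) of Section 2,

$$\nu(w)\cdot(z-\log w)\le0\quad\text{on }Z_I. \tag{3}$$

The case of equality shows that the fibre of $Z_I$ over $\log w$ is a single point.

Now apply Lemma 2 with $M=Y$. The fibres of $Z_I$ have odd characteristic over a dense subset of $\log Y$. Apply it again to the pullback of $Z_I$ by any continuation of $Y$. It follows that the projection of $Z_I$ contains $\log\hat Y$.

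Hence (3) holds on $\log\hat Y$ for every $w\in O_I$. There are finitely many sets $O_I$, so those which are somewhere dense have a dense union in $O$. Continuity of $\nu(w)$ completes the proof. Q.E.D.

## 4. The algebra of condensation.

For the converse, auxiliary variables must be produced. They will be positive functions on a manifold.

Let $X$ be an analytic manifold of dimension $d$. A *semifield* $S$ is a set of positive analytic functions on $X$ which contains the positive constants and is closed under addition, multiplication and division. The multiplicative group of $S$ modulo constants has no torsion. Let $E$ be its tensor product with $\mathbf R$, and let $[a]\in E$ be the class of $a$. Thus $[ab]=[a]+[b]$, and constants have class zero.

For $a,b\in S$ and $v\in X$ define the *bracket*

$$\langle a,b\rangle_v=a(v)[a]+b(v)[b]-\big(a(v)+b(v)\big)[a+b]. \tag{1}$$

Apart from a positive factor, this is the exponent obtained by condensing $a/(a+b)+b/(a+b)$ at $v$. For $c\in S$,

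$$\langle ca,cb\rangle_v=c(v)\langle a,b\rangle_v. \tag{2}$$

If $R$ is a finite set of pairs $(a,b)$, let $C_v(R)$ be the convex cone generated by their brackets at $v$. Let $C_v$ be the union of all these cones. The linear map $\delta_v$ defined by $\delta_v[a]=d\log a(v)$ annihilates every bracket at $v$.

**Lemma 3.** *Let $\phi_1,\dots,\phi_m\in S$, and let $R$ be finite. Then there is an elementary set $K\supset\phi(X)$ such that $x^\nu\le\phi(v)^\nu$ on $K$ whenever $\sum\nu_j[\phi_j]\in C_v(R)$.*

**Proof.** Consider the functions $\phi_j$, together with $a$, $b$ and $a+b$ for $(a,b)\in R$. Modulo constants they generate a free abelian group. Let $y_1,\dots,y_n\in S$ give a basis. Each function $f$ considered is then $M_f(y)$, where $M_f$ is a monomial with a positive coefficient and integer exponents. Define $K$ by

$$x_j=M_{\phi_j}(t),\qquad \frac{M_a(t)+M_b(t)}{M_{a+b}(t)}\le1\quad\text{for }(a,b)\in R. \tag{3}$$

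Each equation is a pair of monomial inequalities, so $K$ is elementary. The choice $t=y(v)$ shows that $\phi(v)\in K$.

Let $(x,t)$ satisfy (3). The $[y_i]$ are linearly independent, so there is a linear functional with $L[y_i]=\log(t_i/y_i(v))$. Then $L[f]=\log(M_f(t)/f(v))$. Condensing (3) with weights proportional to $a(v)$ and $b(v)$ gives $L\langle a,b\rangle_v\le0$. Therefore $\sum\nu_j\log(x_j/\phi_j(v))\le0$. Q.E.D.

The difficulty is that one finite $R$ must serve a continuum of points $v$. The next two lemmas will allow a certificate at one point to be corrected at all nearby points.

**Lemma 4.** *Suppose $S$ is generated by finitely many ratios $b_k/a_k$, and put $\rho_v=\sum\langle a_k,b_k\rangle_v$. For any $a,b\in S$ there are a finite $R$ and a positive continuous function $\kappa$ such that*

$$\kappa(v)\rho_v-\langle a,b\rangle_v\in C_v(R)\quad\text{for all }v\in X.$$

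**Proof.** Term $r\in S$ *controlled* if the assertion holds for the pair $(1,r)$. By (2) it is enough to show that every $r$ is controlled. Constants are controlled because their brackets vanish. The generators are controlled by (2).

Add the four functions $1,r,s,rs$ in three different orders. The total of the brackets is the same each time, so

$$\begin{aligned}
&(1+s(v))\langle1,r\rangle_v+(1+r(v))\langle1,s\rangle_v\\
&\qquad=\langle1,rs\rangle_v+\langle r,s\rangle_v+\langle1+rs,\ r+s\rangle_v\\
&\qquad=\langle r,s\rangle_v+\langle1,r+s\rangle_v+\langle1+r+s,\ rs\rangle_v.
\end{aligned} \tag{4}$$

If $r$ and $s$ are controlled, then (4) and (2) show that $rs$, $s/r$ and $r+s$ are controlled. Q.E.D.

**Lemma 5.** *Suppose $S$ is generated by $y_1,\dots,y_q$, where $y$ is an immersion at $w\in X$. Suppose that $q-d$ polynomials vanishing on $y(X)$ have independent gradients at $y(w)$. Let $f_1,\dots,f_p\in S$. Then there are a finite $R$ and a constant $\kappa$ with the following property for all $v$ near $w$.*

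*If $e=\sum c_l[f_l]$ and $\delta_ve=0$, then $e$ is a linear combination of the brackets of $R$ at $v$, with coefficients at most $\kappa|c|$ in absolute value.*

**Proof.** Let $f=B(y)$ be an expression without subtraction. Induction on the expression, using (1) at each addition, gives

$$[f]=\sum_i\frac{\partial\log B}{\partial\log y_i}(y(v))\,[y_i]+\text{a combination of brackets at }v. \tag{5}$$

The pairs which occur do not depend on $v$, and their coefficients are continuous in $v$. Thus it is enough to treat $e=\sum c_i[y_i]$.

Write each of the given polynomials as $P=P_+-P_-$, where $P_+$ and $P_-$ have positive coefficients. Then $P_+(y)$ and $P_-(y)$ are the same element of $S$. Subtracting their expansions (5) shows that

$$\sum_i y_i(v)\,\frac{\partial P}{\partial y_i}(y(v))\,[y_i] \tag{6}$$

is a combination of brackets of fixed pairs, with continuous coefficients.

For $v$ near $w$, the coefficient vectors of the $q-d$ sums (6) form a continuously varying basis of the solutions $c$ of $\sum c_i\,d\log y_i(v)=0$. So $e$ is a combination of these sums with coefficients $O(|c|)$. Q.E.D.

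## 5. A certificate at one point.

Let $X$ be a Nash manifold of dimension $d$, not necessarily connected, and let $\phi:X\to\mathbf R^m_+$ be a proper Nash map. An exponent $\nu\in\mathbf R^m$ is termed *regular* if

(a) $\nu\cdot\log\phi$ attains its maximum at exactly one point $w$, and has a negative definite Hessian there;

(b) $\nu\cdot\log\phi\le C-c\,|\log\phi|$ on $X$, for some constants $C$ and $c>0$.

Condition (b) is automatic when $X$ is compact. In this section a regular $\nu$ is fixed.

**Lemma 6.** *There is a Nash embedding $s:X\to\mathbf R^n_+$ with $s(w)=(1,\dots,1)$ such that:*

(i) *$\phi_j=\phi_j(w)s_j^2$ for $j\le m$;*

(ii) *$s(X)$ is the positive part of a set $V\subset(\mathbf R\setminus0)^n$ defined by polynomial equations in $s_1^2,\dots,s_n^2$, whose Jacobian has rank $n-d$ on $s(X)$;*

(iii) *$|\log s|\le C(1+|\log\phi|)$ for some $C$.*

**Proof.** The Artin–Mazur theorem [14, §8.4] identifies a connected Nash manifold with an open subset of a nonsingular real algebraic set, in such a way that finitely many given Nash functions become polynomials. Apply it on each component to the functions $\phi_j$ and $1/\phi_j$, and take the disjoint union of the resulting sets. This identifies $X$ with an open subset of a nonsingular algebraic set $V_0$, with coordinates $y$. Since $\phi$ is proper, $X$ is also closed in $V_0$.

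Mostowski's theorem [14, §2.7] states that two disjoint closed semialgebraic sets are separated by the sign of a function built from polynomials by ring operations and square roots of everywhere positive functions. Let $p$ be such a function, positive on $X$ and negative on $V_0\setminus X$. Let $r_1,r_2,\dots$ be the square roots used.

Take as new coordinates the positive functions

$$\phi_j,\qquad 1+y_i^2,\qquad 1+y_i+y_i^2,\qquad r_l,\qquad p.$$

Each $y_i$ is a difference of two of them. Impose the equations of $V_0$ and the polynomial equations defining these functions. The positive solutions correspond exactly to the points of $X$. The added equations have a triangular Jacobian with nonzero diagonal, so the rank is as stated. Divide each coordinate by its value at $w$, and let $s_j$ be the positive square root of the result. This gives (i) and (ii).

The maximum of $\sum(s_j+1/s_j)$ on the compact set where $\sum(\phi_j+1/\phi_j)\le\tau$ is a semialgebraic function of $\tau$. It therefore grows at most polynomially, which gives (iii). Q.E.D.

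Identify $X$ with $s(X)$. Put $\alpha=(2\nu,0,\dots,0)$, $z=\log s$ and $\mu=\min(|z|,|z|^2)$. Regularity and (iii) give a $c>0$ such that

$$\alpha\cdot z\le-c\mu\quad\text{on }X. \tag{1}$$

Condensation is now run backwards. For a large $N$ write $N\alpha_j=k_j+2\theta_j$, where $k_j$ is an integer and $1/4\le\theta_j<3/4$. Put

$$h=\prod_j s_j^{k_j}(1-\theta_j+\theta_js_j)^2. \tag{2}$$

This is a posynomial with integer exponents, and its condensation at $w$ is $s^{N\alpha}$.

**Lemma 7.** *If $N$ is large, there are rational functions $f_1,\dots,f_q$ of $s$, whose denominators do not vanish on $V$, such that*

$$h^2+f_1^2+\dots+f_q^2=1\quad\text{on }V. \tag{3}$$

**Proof.** One has $0\le\log(1-\theta+\theta e^\tau)-\theta\tau\le\min(|\tau|,\tau^2)$. So (1) gives $\log h\le(2n-Nc)\mu$ on $X$. Take $N>2n/c$. The set $V$ is invariant under changes of sign, and $|h(s)|<h(|s_1|,\dots,|s_n|)$ if some $s_j$ is negative. Hence $F=1-h^2$ is positive on $V$ except at $w$, where it has a nondegenerate zero.

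Regard $V$ as a closed algebraic set in the coordinates $s_j$ and $1/s_j$, and let $y$ be the displacement from $w$. Then $F$ is a polynomial in $y$. Subtract a linear combination of the defining polynomials of $V$, so that the gradient of $F$ vanishes at $0$. Then add a large multiple of the sum of their squares, so that the full Hessian is positive definite. The values on $V$ are unchanged. Now $F=y^TH(y)y$, where $H$ is a symmetric polynomial matrix and $H(0)$ is positive definite.

This identity is unaffected if $H$ is replaced by

$$H+\kappa\,(|y|^2I-yy^T). \tag{4}$$

At each $y\ne0$ in $V$ the matrix (4) is positive definite for large $\kappa$, because $y^THy>0$. The infimum of the suitable $\kappa\ge0$ is a locally bounded semialgebraic function on the closed set $V$. It is therefore exceeded by a polynomial $\kappa(y)$. With this choice (4) is positive definite on all of $V$.

Completing squares gives $F=\sum e_i\ell_i^2$. Here the $\ell_i$ are rational functions with denominators nonzero on $V$, and each $e_i$ is a ratio of leading minors of (4). Such a minor $\Delta$ is positive on $V$. By the Positivstellensatz [14, §4.4], $\sigma\Delta=1+\sigma'$ on $V$ for some sums of squares of polynomials $\sigma,\sigma'$. Thus $\Delta=\sigma(1+\sigma')/\sigma^2$ and $1/\Delta=\Delta/\Delta^2$ are sums of squares of the required kind. Therefore so is $F$. Q.E.D.

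Note that $|f_i|\le1$ and $f_i(w)=0$. Let $S$ be the semifield generated by the $s_j$ and the $2\pm f_i$. These generators satisfy the hypotheses of Lemma 5. The required polynomials come from the equations of $V$ and from the equations expressing $2\pm f_i$ rationally in $s$.

The same semifield is generated by the ratios $(1-\theta_j)/(\theta_js_j)$ and $(2-f_i)/(2+f_i)$. So Lemma 4 applies with

$$\rho_v=\sum_j\langle\theta_js_j,\,1-\theta_j\rangle_v+\sum_i\langle2+f_i,\,2-f_i\rangle_v. \tag{5}$$

Put $\xi=\sum\nu_j[\phi_j]=\sum\alpha_j[s_j]$. By (2),

$$N\xi=[h]+2\sum_j\langle\theta_js_j,\,1-\theta_j\rangle_w. \tag{6}$$

**Lemma 8.** *There is an $\eta>0$ such that $\xi-\eta\rho_w\in C_w$.*

**Proof.** Let $L$ be any linear functional on $E$ with $L\le0$ on $C_w$. It will first be shown that

$$L\xi\le0,\qquad\text{and}\qquad L\xi=0\ \text{ implies }\ L\rho_w=0. \tag{7}$$

Write $L(a)$ for $L[a]$. The hypothesis on $L$ makes $L(a)$ concave on the convex set of $a\in S$ with $a(w)=1$.

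Let $A$ be the set of functions $f$ such that $C+f$ and $C-f$ belong to $S$ for some constant $C$. It is a vector space. It is also closed under products, since

$$2(C^2\pm fg)=(C+f)(C\pm g)+(C-f)(C\mp g).$$

Let $A_0$ consist of the members of $A$ which vanish at $w$. It contains the $f_i$.

For $f\in A_0$ the function $L(1+\tau f)$ is concave for $\tau$ near $0$. Let $D(f)$ be its right derivative at $0$. Then $D$ is positively homogeneous and superadditive. Moreover

$$0\ge L(1+\tau f)+L(1-\tau f)=L(1-\tau^2f^2)=\tau^2D(-f^2)+o(\tau^2).$$

The terms of first order give $D(-f)=-D(f)$, so $D$ is linear. The terms of second order then give $D(f^2)\ge0$. Concavity also gives

$$L(1+f)\le D(f)\quad\text{if }f\in A_0\text{ and }1+f\in S. \tag{8}$$

By (3) and (8), $2L(h)\le-\sum D(f_i^2)\le0$. Together with (6) this proves $L\xi\le0$.

Suppose $L\xi=0$. Then $L$ vanishes on the first sum in (5) at $v=w$, and $D(f_i^2)=0$ for every $i$. It remains to treat the second sum.

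For $f=f_i$, the second moment of the binomial distribution gives

$$\sum_{k=0}^r\binom rk\Big(\frac{2+f}4\Big)^k\Big(\frac{2-f}4\Big)^{r-k}\Big(\frac{4k}r-2\Big)^2=\frac{r-1}r\Big(f^2+\frac4{r-1}\Big).$$

So $f_i^2+\epsilon\in S$ for every $\epsilon>0$. By (3) it follows that

$$3-f_i^2=2+h^2+\sum_{l\ne i}f_l^2\in S.$$

Put $b=1/(4-f_i^2)$. Both $1+b$ and $1-b=(3-f_i^2)b$ lie in $S$, so $b\in A$. The form $D(fg)$ is positive semidefinite on $A_0$, and $D(f_i^2)=0$. The Schwarz inequality therefore gives $D(f_i\cdot f_ib)=0$. Since $4b=1+f_i^2b$, inequality (8) yields

$$0\ge L\langle2+f_i,\,2-f_i\rangle_w=-2L(1+f_i^2b)\ge0.$$

This proves (7).

Let $W=C_w-C_w$. The first part of (7) shows that $\xi\in W$. Otherwise some $L$ would vanish on $W$ and be positive at $\xi$. Suppose the lemma is false, and for $e\in W$ define

$$\psi(e)=\inf\{\tau:\ e+\tau\rho_w\in C_w\}.$$

Lemma 4 gives $\psi<\infty$. If $\psi$ took the value $-\infty$, Lemma 4 would give $-\rho_w\in C_w$ and hence $C_w=W$, contrary to the supposition. Thus $\psi$ is a finite sublinear functional, and $\psi(\xi)\ge0$.

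By the Hahn–Banach theorem there is a linear $L\le\psi$ with $L\xi=\psi(\xi)$. Extend it linearly to $E$. Then $L\le0$ on $C_w$, while $L\xi\ge0$ and $L\rho_w\le\psi(\rho_w)\le-1$. This contradicts (7). Q.E.D.

## 6. Exact geometric programs.

**Theorem 2.** *Let $\phi:X\to\mathbf R^m_+$ be a proper Nash map of a Nash manifold. Let $\mathcal N$ be a compact set of regular exponents. Then there is an elementary set $K\supset\phi(X)$ such that*

$$\max_{x\in K}x^\nu=\max_{v\in X}\phi(v)^\nu\quad\text{for every }\nu\in\mathcal N. \tag{1}$$

**Proof.** It is enough to obtain (1) for all exponents $\nu'$ near one regular $\nu$. Finitely many such neighborhoods cover $\mathcal N$, and the corresponding sets $K$ may be intersected.

Use the notation of Section 5. Lemma 8 gives a finite sum

$$\xi=\eta\rho_w+\sum_k\lambda_k\langle a_k,b_k\rangle_w,\qquad\lambda_k\ge0. \tag{2}$$

By regularity and properness, $\nu'\cdot\log\phi$ attains its maximum at some point $v$, and $v\to w$ as $\nu'\to\nu$. Put $\xi'=\sum\nu'_j[\phi_j]$, and define $e$ by

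$$\xi'=\eta\rho_v+\sum_k\lambda_k\langle a_k,b_k\rangle_v+e. \tag{3}$$

Subtracting (2) shows that $e$ is a combination of finitely many fixed classes, with coefficients tending to zero. Also $\delta_ve=0$, because $v$ is a critical point of $\nu'\cdot\log\phi$. Lemma 5 gives

$$e=\sum_l\epsilon_l\langle a'_l,b'_l\rangle_v,$$

where the pairs are fixed and finite in number, and $\epsilon_l\to0$.

Let $\kappa_l$ be the functions which Lemma 4 supplies for these pairs. Then

$$\eta\rho_v+e=\Big(\eta-\sum_l|\epsilon_l|\kappa_l(v)\Big)\rho_v+\sum_l\Big(|\epsilon_l|\kappa_l(v)\rho_v+\epsilon_l\langle a'_l,b'_l\rangle_v\Big).$$

For $\nu'$ near $\nu$ the first coefficient is positive. Every term on the right then lies in $C_v(R)$, for a finite $R$ independent of $\nu'$. Adjoin the pairs $(a_k,b_k)$ to $R$. By (3), $\xi'\in C_v(R)$, and Lemma 3 gives the set $K$. Q.E.D.

**Theorem 3.** *Let $B\subset\mathbf R^m_+$ be compact, and let $\log B$ be a convex body. Suppose the boundary of $B$ is a Nash hypersurface whose curvature form is everywhere definite. Then $B$ is an elementary set.*

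**Proof.** Apply Theorem 2 to the inclusion of the boundary. Every unit vector is regular, so $\mathcal N$ may be the unit sphere. The convex set $\log K$ contains the boundary of $\log B$, and hence contains $\log B$. By (1) it lies in every supporting half-space of $\log B$. Therefore $K=B$. Q.E.D.

**Corollary 1.** *Let $B$ be a compact convex body in the usual sense, with a Nash boundary of positive Euclidean curvature. Then $B+(R,\dots,R)$ is elementary for all large $R$.*

**Proof.** The map with components $R\log(1+x_j/R)$ tends to the identity in $C^2$ near $B$. For large $R$ the image of $B$ is therefore a convex body with positive curvature, and Theorem 3 applies. Q.E.D.

In particular, any finite system of ellipsoid constraints can be imposed exactly in a geometric program after a shift of the origin. The next corollary assumes no convexity.

**Corollary 2.** *Let $X$ be a compact Nash submanifold of $\mathbf R^m_+$, and let $\epsilon>0$. Then there is an elementary set $K\supset X$ on which $x^\nu$ has the same maximum as on $X$, for all unit vectors $\nu$ outside a set of measure less than $\epsilon$.*

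**Proof.** The support function of $\log X$ is differentiable almost everywhere, so almost every $\nu$ has a unique maximizer. By Sard's theorem, almost every linear function has only nondegenerate critical points on $\log X$. Thus almost every unit vector is regular. Choose a compact set of them with nearly full measure. Q.E.D.

## 7. A necessary and sufficient condition.

**Lemma 9.** *Let $\phi:X\to\mathbf R^m_+$ be a proper Nash map which embeds a neighborhood $O$ of $w$ as a hypersurface. Suppose the curvature form is nonsingular at $w$, and no other point has the image $\phi(w)$. Suppose $\phi(X)$ lies on one side of the tangent plane at each point of $O$. Then the outer normal $\nu$ at $w$ is regular.*

**Proof.** The curvature form at $w$ is semidefinite and nonsingular, so the maximum at $w$ is nondegenerate. By the inverse function theorem, every $\nu'$ near $\nu$ is an outer normal at a point $v(\nu')\in O$ which depends smoothly on $\nu'$. So the support function of $\log\phi(X)$ is

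$$H(\nu')=\nu'\cdot\log\phi(v(\nu')).$$

It is bounded near $\nu$, which gives condition (b) of Section 5.

Suppose $z\in\log\phi(X)$ maximizes $\nu\cdot z$. Then $H(\nu')-\nu'\cdot z$ has a minimum at $\nu$, so $z=\nabla H(\nu)=\log\phi(w)$. This gives condition (a). Q.E.D.

Now let $Y$ be any connected Nash hypersurface in $\mathbf R^m_+$. It lies in the zero set of an irreducible polynomial $P$. Let $r$ be the dimension of the Newton polytope of $P$, that is, of the convex hull of its exponents. A point of $Y$ is termed *ordinary* if $\nabla P\ne0$ there and the curvature form has rank $r-1$.

After a monomial change of variables with unimodular exponent matrix, $P$ is a monomial times a polynomial in $x_1,\dots,x_r$ alone. Such a change preserves all the notions in use. It will be supposed made, and the monomial factor will be discarded.

The next lemma is a real form of the familiar generic finiteness of the logarithmic Gauss map.

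**Lemma 10.** *The ordinary points form a dense open subset of $Y$.*

**Proof.** The points with $\nabla P\ne0$ form a dense open set. Near them $Y$ is a cylinder over a hypersurface $Y_1\subset\mathbf R^r_+$. So the rank is at most $r-1$, and the ordinary points form an open set.

If they were not dense, the curvature form of $Y_1$ would have constant rank less than $r-1$ on some open set. The level sets of a Gauss map of constant rank are open pieces of affine subspaces [16]. Hence for each $x$ in that open set there is a $\gamma\ne0$ such that

$$P(x_1e^{\tau\gamma_1},\dots,x_re^{\tau\gamma_r})=0\quad\text{for all small }\tau.$$

Distinct exponentials are linearly independent. Therefore $P_\gamma(x)=0$, where $P_\gamma$ is the sum of the terms of $P$ whose exponents have the largest scalar product with $\gamma$.

There are only finitely many polynomials $P_\gamma$. None is divisible by $P$, since its Newton polytope has dimension less than $r$. So their zeros cannot cover an open subset of $Y_1$. Q.E.D.

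**Theorem 4.** *For a connected Nash hypersurface $Y\subset\mathbf R^m_+$ the following statements are equivalent.*

(a) *Each point of a dense subset of $Y$ has a neighborhood in $Y$ which lies on the boundary of some geometric set.*

(b) *For every $w\in Y$, the set $\hat Y$ lies on one closed side of the tangent plane at $w$.*

(c) *Every compact set of ordinary points of $Y$ lies on the boundary of a single elementary set.*

**Proof.** If (a) holds, Theorem 1 gives (b) for a dense set of $w$. Passing to limits of unit normals gives it for all $w$. That (c) implies (a) follows from Lemma 10.

Suppose (b) holds. If $r=1$, then $x_1$ is constant on $Y$ and (c) is evident. Let $r\ge2$.

By Hironaka's theorem [15], the hypersurface $P=0$ in $r$ variables has a projective resolution of singularities, defined over the reals, which is an isomorphism over its nonsingular points. The real points lying over $\mathbf R^r_+$ form a Nash manifold which maps properly to $\mathbf R^r_+$. Let $X$ be the union of those components which contain a point lying over the projection of an ordinary point of $Y$. Let $\phi$ be the map on $X$.

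Each component of $X$, multiplied by $\mathbf R^{m-r}_+$, gives a continuation of $Y$. So by (b), Lemma 9 applies at the point of $X$ corresponding to any ordinary point. The outer unit normals at a compact set of ordinary points thus form a compact set of regular exponents.

Let $K$ be given by Theorem 2. Then $K\times\mathbf R^{m-r}_+$ is elementary. It contains each of the given points and lies on one side of the tangent plane there. This proves (c). Q.E.D.

No curvature hypothesis appears in (a) or (b). The theorem also shows that at ordinary points nothing is gained, for a whole open piece of $Y$, by allowing irrational exponents.

## 8. The question of signomials.

A signomial is a difference of two posynomials. The preceding results tell when its negative terms can be removed by auxiliary variables. For a smooth function $F$ with $F(w)>0$, define the tangent monomial

$$F_w(x)=F(w)\prod_j(x_j/w_j)^{p_j},\qquad p_j=\frac{\partial\log F}{\partial\log x_j}(w). \tag{1}$$

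For a posynomial this is its condensation at $w$.

**Theorem 5.** *Let $F$ be analytic on $\mathbf R^n_+$, where $n\ge1$, and positive on a nonempty open set $U$.*

(a) *If $F$ is represented on every compact subset of $U$, then*

$$F(x)\ge F_w(x)\quad\text{for all }w\in U\text{ and all }x\in\mathbf R^n_+. \tag{2}$$

(b) *Suppose also that $F$ is semialgebraic, and that $\log F$ has a positive definite Hessian on $U$ as a function of $\log x$. If (2) holds, then $F$ is represented on every compact subset of $U$, with integer exponents and with the infimum attained.*

**Proof.** (a) Let a program A represent $F$ near $w$. Let $K$ be the geometric set of pairs $(x,y)$ defined by its constraints together with $g_0/y\le1$. Near $w$ the graph of $F$ lies on the boundary of $K$, and $K$ contains the points above it.

Let $G$ be the component of $\{F>0\}$ which contains $w$. The graph over $G$ is a continuation, so Theorem 1 gives $F\ge F_w$ on $G$. Since $F_w$ is positive, $G$ has no boundary point in $\mathbf R^n_+$. Hence $G=\mathbf R^n_+$.

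(b) By (2), $F$ is positive everywhere. So $\phi(x)=(x,F(x))$ is a proper Nash map into $\mathbf R^{n+1}_+$. By Lemma 9 the exponent $(p,-1)$ is regular for each $w\in U$.

Given a compact subset of $U$, Theorem 2 supplies an elementary set $K$ which contains the graph and satisfies $y\ge F_w(x)$ for every $w$ in that subset. Taking $x=w$ gives $F(w)=\min\{y:(w,y)\in K\}$. Q.E.D.

Thus a signomial with a zero anywhere in the orthant is represented on no open set, however convex it may be there. On the other hand, let a signomial with rational exponents be positive throughout the orthant, with a positive definite logarithmic Hessian. Then it is represented on every compact set.

For an example between these extremes, let $F(x)=x^2-x+1$. The exponent in (1) satisfies

$$p=\frac{x(2x-1)}{F}=2+\frac{x-2}{F},\qquad \frac{dp}{d\log x}=\frac{x(4x-x^2-1)}{F^2}. \tag{3}$$

So $\log F$ is strictly convex in $\log x$ for $2-\sqrt3<x<2+\sqrt3$. Moreover $p$ is negative for $x<1/2$, increases from $0$ to $2$ on $[1/2,2]$, and exceeds $2$ for $x>2$.

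If $1/2<w<2$, then $p(x)-p(w)$ has the sign of $x-w$, and (2) holds. If $w>2$, then (2) fails as $x\to\infty$. If $w<1/2$, it fails as $x\to0$.

It follows that $x^2-x+1$ is represented on every compact subinterval of $(1/2,2)$. No geometric program represents it on $[2,3]$, whatever its exponents and however many auxiliary variables it has.
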